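# The Exact Cost of Model Selection under an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Summary

Inference after model selection can be protected by simultaneous intervals, which are widely regarded as conservative because they ignore the selection procedure in use. This article determines how much knowledge of the procedure is worth in linear regression with independent, identically distributed errors of unknown distribution. In the worst case it is worth nothing. For every design, every sample size and every finite family of targets, there is an explicit procedure for which no re-centering improves on the simultaneous interval. In particular, the post-selection inference (PoSI) constant is exactly minimax. This holds even when the errors have known variance, sub-Gaussian tails and a distribution function arbitrarily close to the normal one. Under the same conditions, no general method can estimate the complexity of a modeling procedure or identify the better of two procedures. With exactly normal errors, in contrast, the realized complexity of every procedure that selects moderately small models can be estimated. A small data perturbation extends this conclusion to unknown error distributions when the leverages are small.

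**Keywords:** Data perturbation; minimax lower bound; modeling uncertainty; post-selection inference

## 1 Introduction

When one dataset is used both to choose a model and to fit it, the usual measures of accuracy are too optimistic. Zhang and Shen [22] sought a general tool for evaluating such a modeling procedure in a linear model whose errors are restricted only by moment conditions. They estimated the complexity of an information criterion by data perturbation and used the estimate to choose among criteria. Their work raises the question of how general such a tool can be. The analyst knows the procedure and may rerun it without limit. Is that enough to correct for selection?

Existing remedies fall into three groups. Perturbation and covariance penalty methods estimate the optimism of a fit [6, 7, 19, 21]. Simultaneous intervals cover every target that might be selected [2, 5]. Procedure-specific methods exploit the form of the selection rule [1, 13, 23], or randomize it [17, 20], and can be far more accurate than simultaneous ones.

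The known optimality statements for simultaneous intervals do not reach the third group. The constant of [5] cannot be reduced for intervals centered at the least squares estimate, and intervals that must serve all procedures at once have to be simultaneous [12]. Neither fact limits an interval that is designed, and re-centered, for one known procedure. Berk et al. [5] list such inference among the questions left open by their work.

Several impossibility results are related. Leeb and Pötscher [14] show that the distribution of a post-selection estimator cannot be estimated uniformly, which does not determine the attainable interval length. The theorem of Bahadur and Savage [3] relies on unrestricted tails. Closest in spirit are Elder [9], who constructs priors that leave a data-dependent query uncertain, and Gastpar et al. [11], who show that generalization error cannot be estimated uniformly in overparameterized learning. These two works concern distribution-free learning, and do not give a minimax constant for regression with nearly normal errors.

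This article establishes four results. First, by a suitable choice of the error distribution, one explicit procedure can imitate any rule that sees the true parameter, while the data reveal no more than they would under normal errors with that rule's choice disclosed. Second, the simultaneous constant is exactly minimax among procedure-specific intervals, for every design and every confidence level above one half. Third, neither complexity estimation nor adaptive procedure selection is possible in general. Fourth, the obstruction to estimating the realized complexity of moderately small models disappears under exact normality, or after a small perturbation.

Section 2 defines the setting, states the imitation theorem and derives the minimax interval. Section 3 treats complexity estimation, procedure selection and data perturbation. Section 4 discusses the scope of the results. Proofs are in the Appendix.

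## 2 Assessment of a Modeling Procedure

### 2.1 Modeling procedure and its complexity

Let the predictors span a $d$-dimensional subspace of $\mathbb R^n$, where $1\le d\le n$. Their number may exceed $n$. Taking an orthonormal basis of this subspace as the columns of $X$, write

$$Y=\mu+\epsilon,\qquad \mu=X\beta,\qquad X'X=I_d, \tag{1}$$

where $\epsilon_1,\dots,\epsilon_n$ are independent with common distribution $F$. The variance is known and equals one. Let $x_1,\dots,x_n$ be the rows of $X$, let $\hat\beta=X'Y$, and let $e=\hat\beta-\beta=X'\epsilon$.

A model $M$ is a subspace of the column space of $X$, with projection $P(M)$ and $Q(M)=I-P(M)$. A procedure $\hat M$ selects a model from the data. Its loss is

$$\|P(\hat M)Y-\mu\|^2=\|Q(\hat M)\mu\|^2+U(\hat M),\qquad U(\hat M)=\|P(\hat M)\epsilon\|^2. \tag{2}$$

The expected loss is the risk $R(\hat M)$. The expectation of $U(\hat M)$ is the modeling procedure complexity of [22], and we call $U(\hat M)$ the realized complexity.

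For $0<\delta\le1$, let $\mathcal F_\delta$ consist of the finite mixtures of nondegenerate normal distributions that satisfy

$$\int x\,dF=0,\quad \int x^2\,dF=1,\quad \int e^{x^2/4}\,dF\le2,\quad \sup_x|F(x)-\Phi(x)|\le\delta. \tag{3}$$

Every member has a smooth positive density and meets the moment conditions of [22]. Our lower bounds hold for each $\delta>0$, and therefore for any class containing some $\mathcal F_\delta$.

**Example 1 (the digit procedure).** Number the available choices $0,\dots,J-1$. Fix $\gamma\in\mathbb R^d$ such that $x\mapsto\gamma'x$ is one-to-one on the set $\{0,x_1,\dots,x_n\}$; almost every $\gamma$ has this property. For $t>0$, select

$$D_t(Y)=\lfloor t\exp(\gamma'\hat\beta)\rfloor \bmod J. \tag{4}$$

When $t$ is a power of $J$, this reads one base-$J$ digit of $\exp(\gamma'\hat\beta)$. The procedure is deterministic and depends on the data only through $\hat\beta$.

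Under a fixed error density, $D_t$ behaves for large $t$ like a choice made at random. The next lemma, a form of Poincaré's method of arbitrary functions, makes this precise.

**LEMMA 1** *Let $V$ be a random vector with a density, and let $\Lambda_1,\dots,\Lambda_q$ be distinct nonzero linear forms. For every bounded random variable $u$ on the same probability space and all $s_1,\dots,s_q\in\{0,\dots,J-1\}$,*

$$E\Big[u\prod_{j=1}^q \mathbb I\big\{\lfloor te^{\Lambda_j(V)}\rfloor\bmod J=s_j\big\}\Big]\to J^{-q}Eu\qquad\text{as }t\to\infty.$$

Uniformly over $\mathcal F_\delta$, the same procedure behaves very differently.

### 2.2 Imitation of an oracle

An *oracle* is a measurable rule $S=g(\omega,\beta,\hat\beta)\in\{0,\dots,J-1\}$, where $\omega$ is an auxiliary random seed. Unlike a procedure, it sees the true parameter.

Fix a probability density $\pi$ on $\mathbb R^d$. In the *reference experiment*, $\omega$, $\beta\sim\pi$ and $\epsilon\sim N(0,I_n)$ are independent, and the analyst observes $Y$ and the oracle's choice $S$. Given a finite action set $\mathcal A$ and a measurable loss $\ell(a,s,\omega,\beta,y)\in[0,1]$, let

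$$r^\circ=\inf_T E\,\ell\big(T(Y,S),S,\omega,\beta,Y\big)$$

be the Bayes risk in this experiment.

**THEOREM 1** *Fix $X,\pi,g,\ell$ and $0<\delta\le1$. For every sufficiently large $t$ there is a set $\Theta$ of triples $(\omega,\beta,F)$, with $\pi(\beta)>0$ and $F\in\mathcal F_\delta$, such that:*

*(i) for every $(\omega,\beta,F)\in\Theta$,*
$$P_{\beta,F}\big\{D_t(Y)=g(\omega,\beta,\hat\beta)\big\}\ge1-\delta;$$

*(ii) for every decision rule $T$, possibly randomized,*
$$\sup_{(\omega,\beta,F)\in\Theta}E_{\beta,F}\,\ell\big(T(Y),D_t(Y),\omega,\beta,Y\big)\ge r^\circ-\delta.$$

Part (i) says that the digit procedure can act as any oracle. That alone would not give a lower bound, because an error distribution that passes information about $\beta$ to the procedure could pass much more to the analyst. Part (ii) excludes this. The rule $T$ may use full knowledge of $D_t$ and $\Theta$, with no limit on computation.

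The proof draws the errors from a large finite population that is itself sampled from the normal distribution, a familiar device in distribution-free lower bounds (e.g., [4]). It keeps only those populations on which $D_t$ agrees with the oracle for every sample drawn without replacement. The main step shows that, given one sample, the constraints imposed on all the other samples carry essentially no further information for the decision problem. Information hidden in remote digits also underlies the hardness result of [18] for conditional independence testing.

### 2.3 The optimal interval after selection

Let $v_0,\dots,v_{J-1}$ be unit vectors in $\mathbb R^d$. If the procedure selects $s$, the target is $v_s'\beta$. Define

$$\Gamma(K)=P\Big(\max_s|v_s'Z|\le K\Big),\quad Z\sim N(0,I_d),\qquad \Gamma(K_\alpha)=1-\alpha.$$

When the targets are the standardized coefficients of all candidate submodels, $K_\alpha$ is the known-variance PoSI constant of [5]. Other choices give the known-variance constants of Tukey and Dunnett, and fine nets of the sphere approximate Scheffé's constant.

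For a known procedure $D$, the best coverage that can be guaranteed with half-length $K$ is

$$C_\delta(D,K)=\sup_T\ \inf_{\beta\in\mathbb R^d,\,F\in\mathcal F_\delta}P_{\beta,F}\big\{|T(Y)-v_{D(Y)}'\beta|\le K\big\}, \tag{5}$$

where the supremum is over all centers $T$, including randomized ones. Theorem 1 reduces the study of (5) to a game against an oracle, which the next lemma solves.

**LEMMA 2** *Suppose $\Gamma(K)\ge1/2$, and let $\mathcal A\subset\mathbb R$ be finite and symmetric about zero. There is a randomized selection $S$ based on $Z\sim N(0,I_d)$ such that*

$$P\big(|v_S'Z-a_S|\le K\big)\le\Gamma(K)\qquad\text{for all }a_0,\dots,a_{J-1}\in\mathcal A.$$

**THEOREM 2** *For every design, every finite family of targets and every $K$ with $\Gamma(K)\ge1/2$,*

$$\limsup_{t\to\infty}C_\delta(D_t,K)\le\Gamma(K)\qquad\text{for each }\delta>0. \tag{6}$$

*Moreover,*

$$\lim_{\delta\to0}\ \inf_D C_\delta(D,K)=\Gamma(K), \tag{7}$$

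*and the limit is attained by the uncorrected estimate $T=v_{D(Y)}'\hat\beta$.*

Thus, if $\alpha<1/2$ and $K<K_\alpha$, then for large $t$ no interval $T\pm K$ has coverage $1-\alpha$ over $\mathcal F_\delta$ after selection by $D_t$. No correction for selection bias reduces the simultaneous constant, however large the sample is.

Intervals of random length are limited as well. Suppose an interval with half-length $H(Y)$ has coverage $1-\alpha$. Applying (6) to its midpoint shows that, whenever $\Gamma(K)\ge1/2$,

$$\sup_{\beta,\,F\in\mathcal F_\delta}P_{\beta,F}\{H(Y)>K\}\ge1-\alpha-\Gamma(K)-o(1)\qquad\text{as }t\to\infty.$$

## 3 Adaptive Procedure Selection and Data Perturbation

We now return to the two tasks of [22]: estimating the complexity of a procedure and selecting the procedure of smaller risk.

**THEOREM 3** *Fix $0<\delta\le1$. Let $\hat M$ be the digit procedure on a finite model space $\mathcal M$, with $t$ sufficiently large.*

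*(a) For every design and every $\mathcal M$, there are sets $\Theta_0,\Theta_1\subset\mathbb R^d\times\mathcal F_\delta$ with the following properties.*

- *At each point of $\Theta_0$, some fixed model is selected with probability at least $1-\delta$.*
- *At each point of $\Theta_1$, $U(\hat M)=\max_{M\in\mathcal M}\|P(M)\epsilon\|^2$ with probability at least $1-\delta$.*
- *Every test between $\Theta_0$ and $\Theta_1$ has maximal error probability at least $1/2-\delta$.*

*(b) Let $\mathcal M$ consist of all subsets of the columns of $X$, and let $\hat M^c$ select the complement of $\hat M$. There is a subset of $\mathbb R^d\times\mathcal F_\delta$ on which*

$$R(\hat M)+R(\hat M^c)\le3d,\qquad |R(\hat M)-R(\hat M^c)|\ge0.8d.$$

*On this set, every rule for identifying the procedure of smaller risk has maximal error probability at least $1/2-e^{-d/8}-\delta$.*

In (a), the data cannot distinguish an absence of selection from the greatest possible overfitting. In (b), the risks differ by a factor above $1.7$, yet for large $d$ no rule does appreciably better than a coin toss.

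To see the size of the effect in (a), let $\mathcal M$ consist of one-predictor models, numerous enough that $\max_M\|P(M)\epsilon\|^2\ge0.9\|e\|^2$. Since $\operatorname{var}\|e\|^2=O(d)$ under (3), the realized complexity is below $0.1d$ on $\Theta_0$ and above $0.8d$ on $\Theta_1$, except with probability $\delta+O(1/d)$. Every estimator of $U(\hat M)$ therefore errs by more than $d/3$ with worst-case probability at least $1/2-2\delta-O(1/d)$.

One might attribute this failure solely to the irregularity of the procedure. The next theorem shows that the unknown error distribution is essential.

Let $\hat M$ be any measurable function of $\hat\beta$. Let $\hat M^\tau$ be its value at the perturbed estimate $\hat\beta+\tau W$, where $W\sim N(0,I_d)$ is independent of the data. Write $h=\max_i\|x_i\|^2$ for the largest leverage.

**THEOREM 4** *Let $d\ge2$, and suppose every candidate model has dimension at most $r$, where $\sqrt d\le r\le d$. Put $\Delta=\{r\log^2(2d)/d\}^{1/6}$. There is a universal constant $C$ such that the following hold for every procedure $\hat M$ as above.*

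*(a) With normal errors, some estimator $\hat U$ satisfies*
$$\sup_\beta E|\hat U-U(\hat M)|\le Cd\,\Delta.$$

*(b) For $0<\tau\le1$, some estimator $\hat U^\tau$ satisfies*
$$\sup_{\beta,\,F\in\mathcal F_1}E|\hat U^\tau-U(\hat M^\tau)|\le Cd\Big(\Delta+\tau+\frac{d\sqrt h}{\tau^3}\Big). \tag{8}$$

When $r=o(d/\log^2d)$, the error under normality is $o(d)$ for every procedure. By Theorem 3, it can be of order $d$ over $\mathcal F_\delta$ for every $\delta>0$.

The last two terms of (8) are balanced by $\tau=(d\sqrt h)^{1/4}$ when $d\sqrt h\le1$. For fixed $d$, this perturbation size tends to zero with the leverage. By comparison, estimators that split the data into independent parts by adding and subtracting noise [17, 20] become increasingly variable as $\tau\to0$.

## 4 Discussion

Theorems 2 and 3 show that a general method of assessment cannot rest on knowledge of the procedure and moment conditions alone. To improve on worst-case bounds, it must restrict the procedure, restrict the fine structure of the error density, or change the data on which the procedure is run. Theorem 4 illustrates the last two routes.

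The lower bounds are uniform statements: the unfavorable error distributions depend on $X$ and $t$. The procedure (4) is highly irregular, and the proof gives no useful bound on the required $t$. The results therefore do not contradict guarantees for particular procedures, such as the information criteria in [22]. It remains to determine how much regularity of a procedure permits a better constant. The estimator in Theorem 4 comes from a minimax argument, its rate is not claimed to be optimal, and models of dimension comparable to $d$ are not covered.

## Appendix: Proofs

### Proof of Lemmas 1 and 2

**Proof of Lemma 1.** We may assume $u\ge0$. For a nonzero integer vector $(n_1,\dots,n_q)$, let $f=\sum_jn_je^{\Lambda_j}$. Exponentials of distinct linear forms, including the zero form, are linearly independent. Hence $f$ is real analytic and nonconstant. Its gradient vanishes only on a Lebesgue null set, so $f(V)$ has a density.

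The measure $B\mapsto E[u\,\mathbb I\{f(V)\in B\}]$ is therefore absolutely continuous. By the Riemann–Lebesgue lemma,

$$E\big[u\exp\{2\pi i\,tf(V)/J\}\big]\to0.$$

It follows that the image of $u\,dP$ under $(te^{\Lambda_j(V)}/J\bmod1)_{j\le q}$ converges weakly to $Eu$ times the uniform measure on the torus. The event in the lemma corresponds to a cube of side $1/J$, whose boundary is null. ∎

**Proof of Lemma 2.** The array of indicators $\mathbb I\{|v_s'Z-a|\le K\}$, indexed by $s$ and $a\in\mathcal A$, takes finitely many values. Consider the finite game in which one player chooses $s$ as a function of this array, the other chooses $(a_0,\dots,a_{J-1})$, and the payoff is the coverage probability. By von Neumann's minimax theorem, it suffices to prove

$$E\min_s u_s(v_s'Z)\le\Gamma(K),\qquad u_s(x)=\nu_s([x-K,x+K]), \tag{9}$$

for all probability measures $\nu_s$ on $\mathcal A$.

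The left side of (9) is concave in $(\nu_s)$ and is unchanged when all the $\nu_s$ are reflected about zero. We may thus assume that each $\nu_s$ is symmetric. Its quantile function then satisfies $q_s(1-w)=-q_s(w)$ for almost every $w\in(0,1)$, and

$$u_s(x)=u_s(|x|)\le\int_0^1\mathbb I\{|x|\le K+q_s(w)\}\,dw.$$

Each integrand is an indicator that is nondecreasing in $w$, so the minimum of these integrals over $s$ equals the integral of the minimum. Writing $G$ for the standard normal measure on $\mathbb R^d$, we obtain

$$E\min_su_s(v_s'Z)\le\int_0^1G(B_w)\,dw,\qquad B_w=\{z:|v_s'z|\le K+q_s(w)\text{ for all }s\}.$$

We claim that $G(B_w)+G(B_{1-w})\le2\Gamma(K)$ for almost every $w$. If either set is null, this follows from $\Gamma(K)\ge1/2$. Otherwise we use Ehrhard's inequality [8], which states that convex sets $A,B$ of positive measure satisfy

$$\Phi^{-1}\{G(A)\}+\Phi^{-1}\{G(B)\}\le2\,\Phi^{-1}\big\{G\big(\tfrac12(A+B)\big)\big\}.$$

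The set $\frac12(B_w+B_{1-w})$ is contained in $\{z:\max_s|v_s'z|\le K\}$. Hence

$$\Phi^{-1}\{G(B_w)\}+\Phi^{-1}\{G(B_{1-w})\}\le2z_0,\qquad z_0=\Phi^{-1}\{\Gamma(K)\}\ge0.$$

Since $\Phi(z_0+x)+\Phi(z_0-x)\le2\Phi(z_0)$ for all $x$ when $z_0\ge0$, the claim follows. Integrating it over $w\in(0,1/2)$ proves (9). ∎

### Proof of Theorem 1

Put $\eta=\delta^2/9$.

*Step 1. Finite populations.* For $z=(z_1,\dots,z_m)\in\mathbb R^m$ and $0<\zeta\le1/m$, define

$$F_{z,\zeta}=(1-m^{-1/4})\frac1m\sum_{j=1}^mN(z_j,\zeta^2)+m^{-1/4}N(\mu_1,\sigma_1^2),$$

where $\mu_1$ and $\sigma_1^2$ are chosen to give mean zero and variance one.

Let $A_m$ be the set of $z$ satisfying two requirements. The empirical mean, second moment and distribution function are within $m^{-1/3}$ of $0$, $1$ and $\Phi$, the last in supremum norm. Also, $m^{-1}\sum_je^{z_j^2/3}\le1.8$. For independent standard normal $z_j$ we have $P(z\in A_m)\to1$, because $Ee^{z_1^2/3}=\sqrt3$.

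On $A_m$, $\mu_1=O(m^{-1/12})$ and $\sigma_1^2=1+O(m^{-1/12})$. Together with $(x+y)^2/4\le x^2/3+y^2$, this shows that, for large $m$, $F_{z,\zeta}\in\mathcal F_\delta$ for all $z\in A_m$ and $\zeta\le1/m$. Fix such an $m$ with

$$P(z\notin A_m)\le\eta,\qquad nm^{-1/4}\le\eta,\qquad n^2/m\le\eta.$$

Outside $A_m$, set $\mu_1=0$ and $\sigma_1=1$.

Let $\mathcal K$ be the set of sequences $l=(l_1,\dots,l_n)$ of distinct elements of $\{1,\dots,m\}$, and put

$$y_l=X\beta+(z_{l_1},\dots,z_{l_n})'.$$

Under $P^\circ$, let $\omega$, $\beta\sim\pi$, $z\sim N(0,I_m)$ and a uniform $k\in\mathcal K$ be independent. Set $Y=y_k$ and $S=g(\omega,\beta,X'Y)$. Then $(\omega,\beta,Y,S)$ follows the reference experiment and is independent of $k$.

Let $b=X\gamma$, which is nonzero. Define $c_l\in\mathbb R^m$ to have entry $b_i$ in position $l_i$ and zeros elsewhere. Then

$$\Lambda_l:=\gamma'X'y_l=b'X\beta+c_l'z,\qquad \|c_l\|=\|b\|. \tag{10}$$

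Because $x\mapsto\gamma'x$ is one-to-one on $\{0,x_1,\dots,x_n\}$, the vector $c_l$ determines the coefficient of each $z_j$ in $X'y_l$. Thus $X'y_l$ depends on $l$ only through $c_l$. Let $N$ be the number of distinct vectors $c_l$, and define

$$W_t=J^N\,\mathbb I\big\{D_t(y_l)=g(\omega,\beta,X'y_l)\text{ for all }l\in\mathcal K\big\}.$$

This imposes one condition for each distinct $c_l$. The weight $W_t$ does not depend on $k$, and $W_t>0$ implies $D_t(Y)=S$.

*Step 2. The other samples carry no information.* Let $V_t=W_t-J\,\mathbb I\{D_t(Y)=S\}$. We show that, for every fixed bounded function $u$ of $(\omega,\beta,z,k)$,

$$E^\circ\big[\{E^\circ(V_tu\mid Y)\}^2\big]\to0\qquad\text{as }t\to\infty. \tag{11}$$

Take two copies of $(\omega,\beta,z,k)$ that are conditionally independent given $Y$, and mark the second with a tilde. The left side of (11) equals $E(V_t\tilde V_tu\tilde u)$.

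Condition on $(k,\tilde k)$. In the first copy, $z_{k_i}=Y_i-x_i'\beta$. Hence $(\beta,z)$ is in linear bijection with $(Y,\beta,z_{\rm out})$, where $z_{\rm out}$ lists the unsampled entries of $z$. The vector

$$V=(Y,\beta,\tilde\beta,z_{\rm out},\tilde z_{\rm out})$$

has a density, and every $\Lambda_l$ and $\tilde\Lambda_l$ is a nonzero linear form in $V$.

By (10), each copy contributes $N$ distinct forms. The copies share the form $\Lambda_k=\tilde\Lambda_{\tilde k}=b'Y$, and they share no other. Indeed, suppose $c_l\ne c_k$. Move $\beta$ in the direction $\gamma$, holding the other coordinates of $V$ fixed. Then $\Lambda_l$ changes at rate

$$\|b\|^2-c_l'c_k=\tfrac12\|c_l-c_k\|^2>0,$$

while every form of the second copy stays constant.

Apply Lemma 1 to these $2N-1$ forms, after partitioning according to the finitely many values of the oracle at all the samples. In the limit, the corresponding digits may be replaced by uniform variables that are independent of each other and of everything else. Now

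$$V_t=J\,\mathbb I\{D_t(Y)=S\}\Big[J^{N-1}\prod_{c_l\ne c_k}\mathbb I\{D_t(y_l)=g(\omega,\beta,X'y_l)\}-1\Big],$$

where the product runs over distinct vectors $c_l$. After the replacement, the bracket has mean zero with respect to its own digits, and none of those digits appears in another factor of $V_t\tilde V_t$. This proves (11).

*Step 3. The Bayes risk is preserved.* Lemma 1 with one form gives $E^\circ[J\,\mathbb I\{D_t(Y)=S\}u]\to E^\circ u$. By (11), it follows that

$$E^\circ(W_tu)\to E^\circ u. \tag{12}$$

Write $\ell_a=\ell(a,S,\omega,\beta,Y)$ and

$$\psi(Y,s)=\min_{a\in\mathcal A}E^\circ\big[\mathbb I\{S=s\}\ell_a\mid Y\big],$$

so that $r^\circ=\sum_sE^\circ\psi(Y,s)$. For every rule $T$,

$$
\begin{aligned}
E^\circ\big[W_t\,\ell(T(Y),D_t(Y),\omega,\beta,Y)\big]
&\ge E^\circ\min_aE^\circ(W_t\ell_a\mid Y)\\
&=E^\circ\big[J\psi(Y,D_t(Y))\big]+o(1)\\
&=r^\circ+o(1).
\end{aligned}
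\tag{13}
$$

The first equality uses (11) and the finiteness of $\mathcal A$. The second uses Lemma 1. Neither remainder depends on $T$.

By (12), $E^\circ W_t\to1$. Define the probability measure $dP_t=W_t\,dP^\circ/E^\circ W_t$. Under $P_t$, we have $D_t(Y)=S$ almost surely, and $k$ remains uniform and independent of $(\omega,\beta,z)$. For all large $t$, (12) and (13) show that $P_t(z\notin A_m)\le2\eta$ and that every rule has expected loss at least $r^\circ-\eta$. Fix such a $t$.

*Step 4. Independent errors with a smooth density.* Let $\Pi$ be the law of $(\omega,\beta,z)$ under $P_t$. Draw these variables from $\Pi$, and then draw $n$ independent errors from $F_{z,\zeta}$.

Except with probability $2\eta$, no error uses the last mixture component and no component is used twice. The resulting law of $(\omega,\beta,Y)$ is therefore within $2\eta$, in total variation, of the law of $(\omega,\beta,Y+\zeta Z)$ under $P_t$, where $Z\sim N(0,I_n)$ is independent.

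Since $P_t\ll P^\circ$, the vector $Y$ has a conditional density given $(\omega,\beta)$ under $P_t$. By continuity of translation in $L^1$, we can choose $\zeta\le1/m$ so that adding $\zeta Z$ changes this joint law by at most $\eta$.

Consequently, on average over $\Pi$ with errors from $F_{z,\zeta}$, every rule has risk at least $r^\circ-4\eta$, and $D_t$ disagrees with the oracle with probability at most $3\eta$.

Discard the triples $(\omega,\beta,z)$ for which $z\notin A_m$, or $\pi(\beta)=0$, or the disagreement probability exceeds $\delta$. By Markov's inequality, their $\Pi$-mass is at most $2\eta+3\eta/\delta$. Let $\Theta$ consist of the triples $(\omega,\beta,F_{z,\zeta})$ that remain. Then (i) holds. Since $0\le\ell\le1$, the maximal risk over $\Theta$ is at least

$$r^\circ-6\eta-3\eta/\delta\ge r^\circ-\delta,$$

which proves (ii). ∎

### Proof of Theorems 2 and 3

We use one elementary fact about the reference experiment. If $\pi=N(0,\xi I_d)$, the mutual information between $e$ and $Y$ is $(d/2)\log(1+1/\xi)$. By Pinsker's inequality,

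$$\big\|\mathcal L(e,Y)-\mathcal L(e)\otimes\mathcal L(Y)\big\|_{\rm TV}\le\sqrt{d/(4\xi)}. \tag{14}$$

**Proof of Theorem 2.** Fix $0<\eta\le\delta$. Choose $B$ with $\Gamma(B)\ge1-\eta$, and let $\mathcal A$ be a finite symmetric $\eta$-net of $[-B-K,B+K]$. Let $g$ be the oracle that applies the selection of Lemma 2, with $K+\eta$ in place of $K$, to $e=\hat\beta-\beta$. Use the loss

$$\ell=\mathbb I\{|v_s'e-a|>K+\eta\}\,\mathbb I\Big\{\max_j|v_j'e|\le B\Big\}.$$

Take $\xi$ so large that (14) is at most $\eta$. If $Y$ were independent of $(e,\omega)$, we could condition on $Y$ and apply Lemma 2. Therefore

$$r^\circ\ge1-\Gamma(K+\eta)-2\eta.$$

Given a center $T$, write $s=D_t(Y)$, and take as the action a point $a\in\mathcal A$ nearest to $v_s'\hat\beta-T$. Suppose that $|T-v_s'\beta|\le K$ and $\max_j|v_j'e|\le B$. Then $|v_s'\hat\beta-T|\le B+K$, and hence $|v_s'e-a|\le K+\eta$. Coverage thus implies $\ell=0$.

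Theorem 1, applied with $\eta$ in place of $\delta$, now gives

$$C_\delta(D_t,K)\le\Gamma(K+\eta)+3\eta$$

for all large $t$. Letting $\eta\to0$ proves (6).

For every procedure $D$, the center $v_D'\hat\beta$ has coverage at least $P_F(\max_s|v_s'e|\le K)$. By weak convergence, this probability tends to $\Gamma(K)$ uniformly over $\mathcal F_\delta$ as $\delta\to0$. Together with (6), this proves (7). ∎

**Proof of Theorem 3.** (a) Let $M^*(e)$ maximize $\|P(M)Xe\|$ over $\mathcal M$, with ties broken in a fixed order. Note that $P(M)Xe=P(M)\epsilon$.

Let $\omega=(\omega_0,e^*)$, where $\omega_0$ is a fair bit and $e^*\sim N(0,I_d)$ is independent of it. The oracle selects $M^*(e)$ if $\omega_0=1$, and $M^*(e^*)$ if $\omega_0=0$. The loss is the indicator of a wrong guess of $\omega_0$.

If $e$ and $Y$ were independent, $(Y,S)$ would have the same law for both values of $\omega_0$. By (14), $r^\circ\ge1/2-\delta/2$ for large $\xi$. Apply Theorem 1 with $\delta/2$, and split $\Theta$ according to $\omega_0$. Since $e^*$ is fixed at each point of $\Theta$, all three assertions follow.

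(b) Let $\omega$ be a fair bit. The oracle selects $\{j:|\beta_j|>|e_j|\}$ if $\omega=0$, and its complement if $\omega=1$. The loss is again the indicator of a wrong guess of $\omega$.

If $\beta\sim N(0,I_d)$, exchanging $\beta$ and $e$ preserves their joint law and the value of $Y$, and replaces $S$ by its complement. Hence $(Y,S)$ is independent of $\omega$. Let $\pi$ be $N(0,I_d)$ conditioned on $\|\beta\|^2\le2d$. Since $P(\chi_d^2>2d)\le e^{-d/8}$, we have $r^\circ\ge1/2-e^{-d/8}$.

Apply Theorem 1 with a small $\delta'\le\delta$. The loss (2) of a subset $M$ is $\sum_{j\in M}e_j^2+\sum_{j\notin M}\beta_j^2$, so

$$R(\hat M)+R(\hat M^c)=\|\beta\|^2+d\le3d.$$

When $\hat M$ agrees with the oracle, the loss of $\hat M^c$ minus that of $\hat M$ is $(-1)^\omega\sum_j|\beta_j^2-e_j^2|$. By (3) and the Cauchy–Schwarz inequality, the disagreement event contributes $O(d\sqrt{\delta'})$ to the expected difference.

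As $\delta'\to0$, $E_F|\beta_j^2-e_j^2|$ converges to its value under normality, uniformly over $F\in\mathcal F_{\delta'}$ and $\|\beta\|^2\le2d$. That value is at least

$$\min_xE|x-\chi_1^2|=4z_1\phi(z_1)>0.85,\qquad z_1=\Phi^{-1}(3/4),$$

where $\phi$ is the standard normal density. For small $\delta'$, therefore,

$$(-1)^\omega\{R(\hat M^c)-R(\hat M)\}\ge0.8d$$

throughout $\Theta$. Identifying the better procedure is then the same as guessing $\omega$, and Theorem 1(ii) completes the proof. ∎

### Proof of Theorem 4

(a) Regard the selected model as a projection $P=P(\hat\beta)$ on $\mathbb R^d$, so that $U=e'Pe$.

The estimators with values in $[0,d]$ form a convex, weak-star compact subset of $L^\infty(\mathbb R^d)$. On this set, $E_\beta|\hat U-U|$ is convex and weak-star lower semicontinuous, being a supremum of continuous affine functions. Fan's minimax theorem [10] permits the interchange of infimum and supremum for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. It therefore suffices to bound the Bayes risk under each finitely supported prior on $\beta$. Fix such a prior.

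We introduce a weak additional observation, a device also used to prove posterior decoupling results (e.g., [15]). For $1/d\le\kappa\le1/\sqrt d$, let

$$\beta^*=\beta+e^*/\sqrt\kappa,\qquad \bar\beta=\frac{\hat\beta+\kappa\beta^*}{1+\kappa}=\beta+\bar e,$$

where $e^*\sim N(0,I_d)$ is independent of $(\beta,e)$. The statistic $\bar\beta$ is sufficient for $\beta$ given $(\hat\beta,\beta^*)$, and $\bar e\sim N(0,I_d/(1+\kappa))$.

Put $U_0=d\,e'Pe/\|e\|^2$, so that $E|U-U_0|\le\sqrt{2d}$. Our estimator is $\hat U=E(U_0\mid\hat\beta)\in[0,d]$.

First, $U_0$ can be estimated with the help of $\beta^*$. Given $(\beta,\hat\beta)$, the statistic $\|P(\hat\beta-\beta^*)\|^2-\operatorname{tr}P/\kappa$ has mean $U$ and variance $2\operatorname{tr}P/\kappa^2+4U/\kappa$. The conditional mean of $U_0$ has at most twice the $L^1$ error of any estimator based on the same data. Hence

$$E\big|U_0-E(U_0\mid\hat\beta,\beta^*)\big|\le C\big(\sqrt r/\kappa+\sqrt{d/\kappa}\big). \tag{15}$$

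Second, we show that $\beta^*$ hardly changes this conditional mean. Define

$$w(x)=\frac12\Big(\frac{xx'}{\|x\|^2}+\frac Id\Big),\qquad \rho=E\{w(e)\mid\hat\beta\},\qquad \rho_1=E\{w(e)\mid\hat\beta,\beta^*\},$$

and let $\rho_2=E\{w(\bar e)\mid\bar\beta\}=\Psi(\bar\beta)$. These matrices have trace one and eigenvalues in $[1/(2d),1]$. Since $U_0=2d\operatorname{tr}\{Pw(e)\}-\operatorname{tr}P$,

$$\big|E(U_0\mid\hat\beta,\beta^*)-\hat U\big|\le2d\,\|\rho_1-\rho\|_1, \tag{16}$$

where $\|\cdot\|_1$ is the trace norm.

Write $H(A)=-\operatorname{tr}(A\log A)$ and $L=\log(2d)$. The matrix Pinsker inequality [16] states that

$$\operatorname{tr}\{A(\log A-\log B)\}\ge\tfrac12\|A-B\|_1^2$$

for positive definite matrices of trace one. In particular, $H(A)\le-\operatorname{tr}(A\log B)$. Since $\rho=E(\rho_1\mid\hat\beta)$, the inequality also gives

$$E\|\rho_1-\rho\|_1^2\le2\{EH(\rho)-EH(\rho_1)\}. \tag{17}$$

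To bound the right side, note that

$$EH(\rho)\le-E\operatorname{tr}\{w(\hat\beta-\beta)\log\Psi(\hat\beta)\},\qquad EH(\rho_2)=-E\operatorname{tr}\{w(\bar\beta-\beta)\log\Psi(\bar\beta)\}.$$

These are expectations of the same $[0,L]$-valued function, evaluated at $(\beta,\hat\beta)$ and at $(\beta,\bar\beta)$. The two laws are within $\kappa\sqrt d$ in total variation, by Pinsker's inequality. Hence $EH(\rho)\le EH(\rho_2)+L\kappa\sqrt d$.

By sufficiency, $\rho_2=E\{w(\bar e)\mid\hat\beta,\beta^*\}$. Therefore

$$E\|\rho_2-\rho_1\|_1\le E\|w(\bar e)-w(e)\|_1\le2\sqrt\kappa\,E\frac{\|e^*\|}{\|e\|}\le C\sqrt\kappa.$$

Also $H(\rho_2)\le-\operatorname{tr}(\rho_2\log\rho_1)\le H(\rho_1)+L\|\rho_2-\rho_1\|_1$. Since $\sqrt\kappa\le\kappa\sqrt d$, the right side of (17) is at most $CL\kappa\sqrt d$.

Write $\kappa=\theta/\sqrt d$. Combining (15)–(17), and using $r\ge\sqrt d$ and $\theta\le1$, gives

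$$E|\hat U-U|\le C\big(\sqrt{rd}/\theta+d\sqrt{\theta L}\big).$$

The choice $\theta=\{r/(dL)\}^{1/3}$ lies in $[d^{-1/2},1]$ and proves (a).

(b) Apply the estimator of (a), for the correspondingly rescaled procedure, to $(\hat\beta+\tau W)/\sqrt{1+\tau^2}$. The noise in this vector is $e^\tau=(X'\epsilon+\tau W)/\sqrt{1+\tau^2}$.

For any Borel set $A$, the function $x\mapsto\Pr(x+\tau W\in A)$ has third derivatives bounded by $C\tau^{-3}$ along unit directions. Replacing the errors one at a time by normal variables therefore gives

$$\big\|\mathcal L(e^\tau)-N(0,I_d)\big\|_{\rm TV}\le C\tau^{-3}\sum_i\|x_i\|^3\le Cd\sqrt h/\tau^3.$$

Let $P$ now denote the projection selected by $\hat M^\tau$. The error $|\hat U^\tau-\|Pe^\tau\|^2|$ exceeds its truncation at $2d$ by at most $(\|e^\tau\|^2-2d)_+$, whose mean is $O(\sqrt d)$ under (3). Part (a) and the total variation bound then yield

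$$E\big|\hat U^\tau-\|Pe^\tau\|^2\big|\le Cd\big(\Delta+d\sqrt h/\tau^3\big).$$

Finally, $E\|e^\tau-e\|^2\le C\tau^2d$, so $E\big|\|Pe^\tau\|^2-\|Pe\|^2\big|\le C\tau d$ by the Cauchy–Schwarz inequality. This proves (8). ∎
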